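# Signal Identification on Polynomial Manifolds without a Projection Oracle: Trading Measurements for Computation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the recovery of a signal in the image of the unit ball of $\mathbb R^k$ under an arbitrary polynomial map of fixed degree $d\ge2$. Projection onto such a set is NP-hard. For every $1\le\ell\le k$, we give an iterative algorithm that recovers all such signals to arbitrary accuracy from $O(k^d/\ell^{d-1})$ Gaussian measurements, using semidefinite programs of size $\exp(O(\ell\log(ek/\ell)))$. It tolerates noise and tracks moving signals, given bounds on the noise and the motion. For the sum-of-squares hierarchy, this tradeoff is optimal in the worst case up to a factor $O((\log k)^{d-1})$, whatever the measurement matrix. For even $d$, an error of $\epsilon$ times a known bound on the diameter requires only $\tilde O(k^{d/2}/(\ell^{d/2-1}\epsilon^2))$ measurements. A lower bound against low-degree polynomial tests gives evidence that the smaller of the two counts is optimal at every accuracy.**

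## I. Introduction

A signal with few degrees of freedom is determined by few linear measurements, but computing it from those measurements is a separate problem. Shah and Chandrasekaran [23] showed that, under a restricted isometry condition, the computation reduces to projecting onto the signal manifold. Their broadest example was a manifold parametrized by polynomials of degree $d$ in $k$ variables, for which they suggested approximating the projection by a sum-of-squares relaxation. They did not determine how large the relaxation must be, or how many measurements it needs.

For an arbitrary polynomial map there are two elementary methods. Treating each monomial as an unknown takes polynomial time and order $k^d$ measurements. Searching the parameter space takes about $k$ measurements and time exponential in $k$. In this paper we determine, up to logarithmic factors, what sum-of-squares relaxations achieve between these extremes.

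Our algorithm alternates a gradient step with a projection onto a relaxation of the part of the manifold near the current estimate. The relaxation has a level $\ell$. For fixed $d\ge 2$ and $1\le \ell\le k$, our contributions are:

- (a) recovery and tracking on every polynomial manifold from $O(k^d/\ell^{d-1})$ Gaussian measurements;
- (b) an unconditional worst-case lower bound of order $k^d/(\ell\log k)^{d-1}$ for level $\ell$ of the hierarchy;
- (c) for even $d$, a smaller measurement count at moderate accuracy, with a nearly matching bound against low-degree tests.

In particular, any superlinear number of measurements allows recovery by programs of size $2^{o(k)}$. We assume nothing about the coefficients, curvature or conditioning of the map. We recover the signal and not its parameters, and our estimates need not lie on the manifold.

Earlier work settles much of the information-theoretic question, including stable embeddings of smooth manifolds [4], identifiability of algebraic models [6], and sketching of polynomial images [26]. General recovery algorithms assume an exact or approximate projection [15], [22], [23], or a model with random weights [12]. Relaxations of algebraic models, and their cost in measurements, are discussed in [7] and analyzed for particular tensor models in [3], [14]. Closest to our tradeoff is the work of Hsieh and Kothari [16]. They found the threshold $k^d/\ell^{d-1}$ for *refuting random* polynomial systems, with a low-degree lower bound and a degree-four sum-of-squares lower bound. Our upper bound concerns stable recovery for *every* polynomial map, and our sum-of-squares lower bound covers all levels. To our knowledge, no such recovery guarantee was known.

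Our proofs draw on several earlier ideas. Bounding a supremum through the dimension of a space of tensor powers goes back to Barvinok [5], and our width bound is a metric counterpart of the Eakin–Sathaye theorem [10]. The moderate-accuracy result uses the matrices introduced for tensor PCA in [13], [25], with a reweighting in the spirit of [17]. The sum-of-squares lower bound uses expansion and closure as in [1], [19], together with a deformation argument.

Section II sets up the problem, and Section III states the results. Section IV gives examples, and Section V contains the proofs.

## II. Preliminaries

Let $\mathcal M\subset\mathbb R^n$ be a nonempty bounded set, and let $\Delta>0$ be a known upper bound on its diameter. We observe
$$y[t]=Ax^*[t]+e[t],\qquad t=0,1,2,\dots,$$
where, for known $\sigma,\tau\ge0$,
$$x^*[t]\in\mathcal M,\qquad \|e[t]\|\le\sigma,\qquad \|x^*[t+1]-x^*[t]\|\le\tau. \tag{1}$$
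Static recovery is the case $\tau=0$, with one measurement vector reused at every step. We call $A\in\mathbb R^{m\times n}$ *Gaussian* if its entries are independent $\mathcal N(0,1/m)$. The letter $C$ denotes absolute constants, and $c_d,C_d$ denote positive constants depending only on $d$.

*Definition 1:* A *$(k,d)$-manifold* is a set $\mathcal M=p(\mathcal B)$, where $\mathcal B$ is the closed unit ball of $\mathbb R^k$ and $p:\mathbb R^k\to\mathbb R^n$ is a polynomial map of degree at most $d$. Singularities are allowed. We always take $k,d\ge2$.

The number of measurements will be controlled by the Hilbert function of the secants,
$$H_{\mathcal M}(\ell)=\dim\operatorname{span}\{(x-x')^{\otimes\ell}:x,x'\in\mathcal M\}.$$
The entries of $(p(\theta)-p(\theta'))^{\otimes \ell}$ are polynomials of degree at most $\ell d$ in $2k$ variables. Hence, for $\mathcal M\subseteq p(\mathbb R^k)$ and $\ell\le k$,
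$$\ell\,H_{\mathcal M}(\ell)^{1/\ell}\le\ell\binom{2k+\ell d}{\ell d}^{1/\ell}\le(2e)^d\,\frac{k^d}{\ell^{d-1}}. \tag{2}$$

Let $\mathcal P_s(\mathcal M)$ be the space of restrictions to $\mathcal M$ of polynomials of degree at most $s$. Let $X$ be the vector of coordinate functions.

*Definition 2:* A *pseudo-expectation of level $\ell$* is a linear functional $\tilde{\mathbb E}$ on $\mathcal P_{2\ell}(\mathcal M)$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for all $f\in\mathcal P_\ell(\mathcal M)$. The *local relaxation* with center $c$ and radius $r$ is
$$K_\ell(c,r)=\{\tilde{\mathbb E}X:\ \tilde{\mathbb E}\text{ has level }\ell,\ \ \tilde{\mathbb E}\|X-c\|^{2\ell}\le r^{2\ell}\}.$$

This convex set contains every point of $\mathcal M$ within distance $r$ of $c$. As in [9], it can be described by sample points. Call $x_1,\dots,x_N\in\mathcal M$ *interpolating* if no nonzero element of $\mathcal P_{2\ell}(\mathcal M)$ vanishes at all of them. Every linear functional then has the form $f\mapsto\sum_iw_if(x_i)$. The columns of the matrix $G_{ij}=(1+\langle x_i,x_j\rangle)^\ell$ span the evaluation vectors of $\mathcal P_\ell(\mathcal M)$. Therefore
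$$K_\ell(c,r)=\Big\{\sum_iw_ix_i:\ \sum_iw_i=1,\ \ G\operatorname{diag}(w)G\succeq0,\ \ \sum_iw_i\|x_i-c\|^{2\ell}\le r^{2\ell}\Big\}.$$
We measure computation by the *size* of such a semidefinite description, meaning the order $N$ of its matrix inequality.

For a $(k,d)$-manifold and $\ell\le k$ we may take
$$N=\binom{k+2\ell d}{k}\le\exp\big(C_d\,\ell\log(ek/\ell)\big). \tag{3}$$
Indeed, $\dim\mathcal P_{2\ell}(\mathcal M)\le N$. If $x_i=p(\theta_i)$ with the $\theta_i$ independent and uniform in $\mathcal B$, then almost surely each new point reduces the dimension of the space of vanishing functions, until that space is zero.

The Gaussian width of $T\subset\mathbb R^n$ is $w(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$, where $g\sim\mathcal N(0,I)$. We use the following known result.

*Theorem 1:* [20] Let $T$ lie in the ball of radius $R$ about the origin, let $A$ be Gaussian, and let $0<\rho<1/2$. With probability at least $1-\rho$,
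$$\sup_{u\in T}\big|\|Au\|-\|u\|\big|\le C\,\frac{w(T)+R\sqrt{\log(1/\rho)}}{\sqrt m}.$$

## III. Main Results

We first state the recovery guarantee and its converse. We then turn to recovery at a prescribed accuracy. Throughout, $0<\rho<1/2$.

### A. Recovery and Tracking

We call the following algorithm Localized Iterative Projection (LIP).

**Algorithm: LIP**

---

0. Initialization: choose any $x[0]\in\mathcal M$. Put $r_t=\max\{2^{-t}\Delta,\,100\sigma,\,100\tau\}$.

At time $t$:

1. $z=x[t]-A^T(Ax[t]-y[t])$.
2. With $K=K_\ell(x[t],r_t)$, find $x[t+1]\in K$ such that $\|x[t+1]-z\|^2\le\operatorname{dist}(z,K)^2+r_t^2/10$.
3. Increment $t$.

---

*Theorem 2:* Let $\mathcal M\subset\mathbb R^n$ be any nonempty bounded set and let $\ell\ge1$. Let $A$ be Gaussian with
$$m\ge C\big(\ell\,H_{\mathcal M}(\ell)^{1/\ell}+\log(1/\rho)\big).$$
With probability at least $1-\rho$, simultaneously for all signals and noise sequences satisfying (1), the iterates of LIP obey
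$$\|x[t]-x^*[t]\|\le\max\{2^{-t}\Delta,\,100\sigma,\,100\tau\}\qquad\text{for all }t.$$

Combining this with (2) and (3) gives the main consequence.

*Corollary 1:* For every $(k,d)$-manifold and every $1\le\ell\le k$, the conclusion of Theorem 2 holds when
$$m\ge C_d\big(k^d/\ell^{d-1}+\log(1/\rho)\big).$$
Each iteration solves one semidefinite program of size at most $\exp(C_d\ell\log(ek/\ell))$.

**Remark** For a static noiseless signal, the iterates converge geometrically to the signal, and $m$ does not depend on the desired accuracy. The algorithm does not need the map $p$. An interpolating set of exact sample signals suffices.

### B. Optimality within the Sum-of-Squares Hierarchy

The relaxation suggested in [23] works with the parameters $\theta$. For a $(k,d)$-manifold, let $\mathcal M_\ell$ be the set of $x\in\mathbb R^n$ for which some linear functional $\Lambda$ on polynomials in $\theta$ of degree at most $2\ell d$ satisfies
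$$\Lambda(1)=1,\quad \Lambda(f^2)\ge0,\quad \Lambda\big((1-\|\theta\|^2)f^2\big)\ge0,\quad \Lambda\big((p_j-x_j)f\big)=0. \tag{4}$$
These conditions are imposed for all $j$ and all $f$ for which the argument has degree at most $2\ell d$. Clearly $\mathcal M\subseteq\mathcal M_\ell$. At any point of $\mathcal M_\ell$, the corresponding sum-of-squares lower bound on the distance to $\mathcal M$ is zero.

*Definition 3:* The matrix $A$ *identifies $\mathcal M$ at level $\ell$* if $Ax=Ax^*$, with $x\in\mathcal M_\ell$ and $x^*\in\mathcal M$, implies $x=x^*$.

*Theorem 3:* Let $1\le\ell\le k$.

1) For every $(k,d)$-manifold, a Gaussian matrix with $m\ge C_d(k^d/\ell^{d-1}+\log(1/\rho))$ rows identifies it at level $\ell$ with probability at least $1-\rho$.
2) For every positive integer $n\le c_d\,k^d/(\ell\log k)^{d-1}$, there is a $(k,d)$-manifold $\mathcal M\subset\mathbb R^n$ containing $0$ such that $\mathcal M_\ell$ contains an open ball about $0$. Consequently, no matrix with fewer than $n$ rows identifies $\mathcal M$ at level $\ell$.

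**Remark** In the second part, the relaxation of a set with $k$ parameters has full dimension $n$. Uniqueness fails at every signal of $\mathcal M$ in the open ball, however the measurements are designed. For constant $\ell$, the hierarchy thus improves on linearization by at most a polylogarithmic factor in the worst case. The theorem concerns exact identification, and we do not estimate the radius of the ball.

### C. Recovery to Moderate Accuracy

At constant relative accuracy, the exponent $d$ can be halved when $d$ is even.

*Theorem 4:* Let $\mathcal M$ be a $(k,d)$-manifold with $d$ even, and let $1\le\ell\le k$. From $p$ and $\Delta$ one can construct a convex set $K\supseteq\mathcal M$, with a semidefinite description of size at most $\exp(C_d\ell\log(ek/\ell))$, that has the following property. Let $\epsilon>0$ and let $A$ be Gaussian with
$$m\ge C_d\Big(\frac{k^{d/2}\log(ek/\ell)}{\ell^{d/2-1}\epsilon^2}+\log(1/\rho)\Big).$$
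With probability at least $1-\rho$, for all $x^*\in\mathcal M$ and $y=Ax^*+e$ with $\|e\|\le\sigma$, every $\hat x\in K$ with $\|A\hat x-y\|\le\sigma$ satisfies
$$\|\hat x-x^*\|\le\max\{\epsilon\Delta,4\sigma\}.$$

For even $d$, Corollary 1 and Theorem 4 together give error $\epsilon\Delta$ from
$$m(\ell,\epsilon)=\ell\cdot\min\Big\{(k/\ell)^d,\ \epsilon^{-2}(k/\ell)^{d/2}\Big\} \tag{5}$$
noiseless measurements, up to a factor $C_d\log(ek/\ell)$. For odd $d$, Theorem 4 applies with $d+1$ in place of $d$. We do not prove (5) in that case.

### D. Evidence for Optimality at Every Accuracy

We use a variant of the planted model of [16]. Fix $0<\alpha\le1$.

Under the distribution $\mathbb Q$, the tensors $G_1,\dots,G_n\in(\mathbb R^k)^{\otimes d}$ and the vector $\xi\in\mathbb R^n$ have independent standard Gaussian entries. Under $\mathbb P$, we also draw a uniform unit vector $\theta$, and replace the coefficient of each $G_j$ along $\theta^{\otimes d}$ by $\alpha\xi_j$. In both cases we put
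$$p_j(u)=n^{-1/2}\langle G_j,u^{\otimes d}\rangle,\qquad\mathcal M=p(\mathcal B),\qquad x=\alpha n^{-1/2}\xi.$$

*Theorem 5:* There is a constant $\Delta_d$, depending only on $d$, with the following property. Suppose that $1\le\ell\le k\le n\le c_d\,m(\ell,\epsilon)$ and $\alpha=2\epsilon\Delta_d\le1$.

1) Under $\mathbb P$ we have $x\in\mathcal M$, and $\operatorname{diam}\mathcal M\le\Delta_d$ with probability at least $1-e^{-n}$.
2) Under $\mathbb Q$, any estimate of $x$ from $p$ and at most $n/2$ adaptively chosen linear measurements has error greater than $\epsilon\Delta_d$ with probability at least $1-e^{-n/32}$.
3) Every polynomial $f$ of degree at most $2\ell$ in $(G_1,\dots,G_n,\xi)$ satisfies
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\tfrac1{10}(\operatorname{Var}_{\mathbb Q}f)^{1/2}.$$

**Remark** By the first two parts, a recovery algorithm with error $\epsilon\Delta_d$ from $n/2$ measurements would distinguish $\mathbb P$ from $\mathbb Q$. By the third, polynomials of degree $2\ell$ do not separate them. This is evidence and not a proof of computational hardness, since low-degree predictions can fail [21].

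## IV. Stylized Applications

### A. Manifolds Defined by Polynomials

For $0<\beta\le d-1$, Corollary 1 gives recovery from $O(k^{1+\beta})$ measurements with programs of size
$$\exp\big(O(k^{1-\beta/(d-1)}\log k)\big).$$
This covers generative networks of fixed depth with a fixed polynomial activation, for arbitrary weights and widths. When $d=2$, Theorem 4 also gives error $\epsilon\Delta$ from $O(k\log k/\epsilon^2)$ measurements with a program of polynomial size.

Projection is harder. A 3-SAT instance with $O(k)$ variables and clauses can be written as a quadratic system in $O(k)$ variables, scaled so that its solutions lie in the unit ball. Deciding whether $0\in\mathcal M$ is therefore NP-hard, and it has no $2^{o(k)}$-time algorithm under the exponential time hypothesis [18].

### B. Algebraic Varieties

Let $\mathcal M$ be a bounded set of real points of an irreducible complex affine variety $V$ of dimension $k$ and degree $b$. The polynomial functions of degree at most $\ell$ on such a variety form a space of dimension at most $b\binom{k+\ell}{\ell}$ [8]. Applying this to $V\times V$ gives $H_{\mathcal M}(\ell)\le b^2\binom{2k+\ell}{\ell}$.

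Given an interpolating set, LIP therefore needs
$$m=O\big((k+\ell)\,b^{2/\ell}\big)$$
measurements and programs of size at most $\binom{n+2\ell}{2\ell}$. At $\ell=\lceil\log 2b\rceil$ the count is $O(k+\log 2b)$. The degree plays the role that volume and curvature play in [4].

### C. Tensors and Correlated Measurements

Order-three tensors of side $a$ and rank at most $r$ form a cubic image of $\mathbb R^{3ra}$. By (2), any bounded set of them is recoverable from $O(r^3a^3/\ell^2)$ measurements for $\ell\le 3ra$, with no incoherence or conditioning assumption on the factors.

The function $H_{\mathcal M}$ is unchanged by invertible linear maps. If the rows of $A$ are independent $\mathcal N(0,\Sigma/m)$ with known $\Sigma\succ0$, we may apply Theorem 2 to $\Sigma^{1/2}\mathcal M$. The same number of measurements then suffices for every $\Sigma$, with distances measured in the norm $\|\Sigma^{1/2}\cdot\|$.

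## V. Proofs

### A. Proof of Theorem 2

Let $\tilde{\mathbb E}$ have level $\ell$. Let $f$ be affine, and let $a,b$ be polynomials of degree at most two that are nonnegative on $\mathbb R^n$. Then
$$(\tilde{\mathbb E}f)^{2\ell}\le\tilde{\mathbb E}f^{2\ell}, \tag{6}$$
$$\tilde{\mathbb E}a^\ell\le\tilde{\mathbb E}b^\ell\quad\text{if }a\le b\text{ on }\mathbb R^n, \tag{7}$$
$$\tilde{\mathbb E}(a+b)^\ell\le2^{\ell-1}\tilde{\mathbb E}(a^\ell+b^\ell). \tag{8}$$

For (6), the polynomial $s^{2\ell}$ minus its tangent line at $\tilde{\mathbb E}f$ is nonnegative and univariate, hence a sum of squares. For (7), nonnegative quadratics are sums of squares, and $b^\ell-a^\ell=(b-a)\sum_ia^ib^{\ell-1-i}$. For (8), each product $(a^i-b^i)(a^{\ell-i}-b^{\ell-i})$ is $(a-b)^2$ times a sum of squares. Summing these products over $0\le i\le \ell$ with weights $\frac12\binom\ell i$ gives $2^{\ell-1}(a^\ell+b^\ell)-(a+b)^\ell$.

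We collect the relaxed secants at all base points and all scales in one set:
$$T=\big\{(\tilde{\mathbb E}X-x')/s:\ x'\in\mathcal M,\ s>0,\ \tilde{\mathbb E}\text{ has level }\ell,\ \tilde{\mathbb E}\|X-x'\|^{2\ell}\le s^{2\ell}\big\}.$$
Note that $\lambda T\subseteq T$ for $0\le\lambda\le1$.

*Lemma 1:* The set $T$ lies in the unit ball. If $x'\in\mathcal M$ and $\|x'-c\|\le r$, then $K_\ell(c,r)-x'\subseteq2rT$.

*Proof:* For a unit vector $u$, (6) and (7) give $\langle u,\tilde{\mathbb E}X-x'\rangle^{2\ell}\le\tilde{\mathbb E}\|X-x'\|^{2\ell}$. This proves the first claim.

For the second, we have $\|X-x'\|^2\le2(\|X-c\|^2+r^2)$ on $\mathbb R^n$. By (7) and (8), $\tilde{\mathbb E}\|X-c\|^{2\ell}\le r^{2\ell}$ implies $\tilde{\mathbb E}\|X-x'\|^{2\ell}\le(2r)^{2\ell}$. ■

*Lemma 2:* With $H=H_{\mathcal M}(\ell)$, we have $w(T)^2\le2\ell H^{1/\ell}$.

*Proof:* Let $W_1,\dots,W_H$ be an orthonormal basis of the span defining $H$. These are real symmetric tensors. Let $\zeta=g+\mathrm ig'$ with $g,g'$ independent standard Gaussian vectors, and put $c_j=\langle W_j,\zeta^{\otimes\ell}\rangle$, using the bilinear pairing. Since $\mathbb E\zeta\zeta^T=0$ and $\mathbb E\zeta\zeta^*=2I$, Wick's formula gives $\mathbb E|c_j|^2=2^\ell\ell!$.

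Take $u=(\tilde{\mathbb E}X-x')/s\in T$. Put $q=X-x'$ and $\phi_j=\langle W_j,q^{\otimes\ell}\rangle\in\mathcal P_\ell(\mathcal M)$. As functions on $\mathcal M$,
$$\sum_j\phi_j^2=\|q\|^{2\ell},\qquad\sum_jc_j\phi_j=\langle\zeta,q\rangle^\ell.$$
Thus the matrix $\Phi=(\tilde{\mathbb E}\phi_i\phi_j)$ is positive semidefinite with trace at most $s^{2\ell}$. By (6) and (7),
$$s^{2\ell}\langle g,u\rangle^{2\ell}\le\tilde{\mathbb E}\big(\langle g,q\rangle^2+\langle g',q\rangle^2\big)^\ell=c^*\Phi c\le s^{2\ell}\|c\|^2.$$
The vector $c$ does not depend on $u$. Jensen's inequality therefore gives
$$w(T)\le(\mathbb E\|c\|^2)^{1/(2\ell)}=(2^\ell\ell!\,H)^{1/(2\ell)}\le (2\ell H^{1/\ell})^{1/2}.\qquad■$$

*Proof of Theorem 2:* The set $T+T-T$ has radius at most $3$ and width at most $3w(T)$. It contains $u\pm v$ for all $u,v\in T$. By Theorem 1, Lemma 2 and polarization, with probability at least $1-\rho$,
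$$|\langle(I-A^TA)u,v\rangle|\le\delta:=1/400\qquad\text{for all }u,v\in T. \tag{9}$$
Assuming (9), we prove by induction that
$$\|x[t]-x^*[t]\|\le r_t,\qquad x[t]-x^*[t]\in5r_tT.$$
At $t=0$ this holds because evaluation at $x[0]$ is a pseudo-expectation.

Suppose it holds at time $t$. Write $r=r_t$, $u=x[t]-x^*[t]$ and $v=x[t+1]-x^*[t]$. Lemma 1 gives $v\in2rT$, so $\|Av\|\le2r\sqrt{1+\delta}\le2.1r$. Also
$$z-x^*[t]=(I-A^TA)u+A^Te[t].$$
Since $x^*[t]\in K_\ell(x[t],r)$, step 2 ensures that $\|x[t+1]-z\|^2\le\|x^*[t]-z\|^2+r^2/10$. Expanding and using (9),
$$\|v\|^2\le2\langle z-x^*[t],v\rangle+\frac{r^2}{10}\le20\delta r^2+4.2\,\sigma r+\frac{r^2}{10}\le0.192\,r^2.$$
Hence $\|x[t+1]-x^*[t+1]\|\le0.45r+\tau\le r/2\le r_{t+1}$.

Finally, $x^*[t+1]$ is within $r+\tau$ of $x[t]$, and $x[t+1]\in K_\ell(x[t],r+\tau)$. Lemma 1 gives
$$x[t+1]-x^*[t+1]\in2(r+\tau)T\subseteq5r_{t+1}T.\qquad■$$

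### B. Proof of Theorem 3

For the first part, let $x\in\mathcal M_\ell$ with functional $\Lambda$. A polynomial $f$ vanishing on $\mathcal M$ has $f\circ p=0$, so $\tilde{\mathbb E}f=\Lambda(f\circ p)$ defines a pseudo-expectation of level $\ell$. The last condition in (4) gives $\tilde{\mathbb E}f=f(x)$ whenever $\deg f\le2\ell$. If $x^*\in\mathcal M$ and $x\ne x^*$, it follows that $(x-x^*)/\|x-x^*\|\in T$. Then (9) gives $Ax\ne Ax^*$.

For the second part, we construct a sparse homogeneous map $p$. We show that in low degree its real zeros determine its ideal, and its components satisfy only trivial relations. This lets us deform a measure on $\{p=0\}$ into a functional satisfying (4) for every small $x$.

Put
$$D=2\ell d,\quad q=d(2d+1),\quad k'=\lfloor k/q\rfloor,\quad\gamma=1/\log k,\quad L=\lceil D\log k\rceil+1.$$
For small enough $c_d$, the hypothesis on $n$ implies $k\ge q$ and
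$$4e^22^q\,nL^{d-1}\le k'^d. \tag{10}$$
Take $q$ disjoint blocks of $k'$ variables, arranged in $2d+1$ groups of $d$ blocks. For each $j\le n$, choose one variable from each block, independently and uniformly. Multiply the chosen variables within each group, and let $p_j$ be the sum of these $2d+1$ monomials.

*Lemma 3:* With positive probability, any $t\le L$ of the polynomials $p_j$ together involve at least $(q-d+\gamma)t$ variables.

*Proof:* We may assume $1\le t\le n$, so $t\le k'$ by (10). Reveal the $qt$ choices for $t$ fixed polynomials in order. Each repeats an earlier choice with conditional probability at most $t/k'$. Failure requires more than $(d-\gamma)t$ repeats, which has probability at most $2^{qt}(t/k')^{(d-\gamma)t}$. Since $(k'/t)^\gamma\le e$, the total failure probability is at most
$$\sum_{t=1}^{L}\Big(\frac{en}t\cdot2^q\cdot e\,(t/k')^d\Big)^t\le\sum_{t\ge1}4^{-t}<1.\qquad■$$

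Fix such a map $p$. A relation $\sum_jf_jp_j=0$ is *trivial* if $f_j=\sum_ih_{ij}p_i$ for polynomials satisfying $h_{ij}=-h_{ji}$.

*Lemma 4:* Let $|J|\le L$, and let $U$ be a set of variables containing those of $(p_j)_{j\in J}$. In $\mathbb R[U]$, every relation among these polynomials is trivial. Moreover, every polynomial vanishing on their common real zeros lies in the ideal they generate.

*Proof:* Among any $t$ of the polynomials, with $1\le t\le L$, the number of variables occurring exactly once is at least
$$2(q-d+\gamma)t-qt>(q-2d)t.$$
So one of them shares at most $2d-1$ variables with the others, and at least two of its monomials contain no shared variable. Remove that polynomial and repeat. Reversing the order and relabeling, we obtain $p_1,\dots,p_{|J|}$ such that $p_s$ has two monomials $\lambda_s,\mu_s$ whose variables do not occur in $p_1,\dots,p_{s-1}$.

Use a lexicographic order that ranks the variables of $\lambda_{|J|}$ first, then those of $\lambda_{|J|-1}$, and so on. The leading monomial of $p_s$ is $\lambda_s$, and these monomials are pairwise coprime. Hence each list $p_1,\dots,p_s$ is a Gröbner basis and a regular sequence, and all its relations are trivial [11, Chs. 15 and 17].

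Let $I_s$ be the ideal of $p_1,\dots,p_s$, and let $Z_s$ be their real zero set. We show by induction that any $f$ vanishing on $Z_s$ lies in $I_s$. The case $s=0$ is clear.

Write $\mu_s=\theta_a\mu$ for a variable $\theta_a$. The polynomial $p_s$ is linear in $\theta_a$ with coefficient $\mu$. Division gives $\mu^bf=gp_s+r$ for some integer $b\ge 0$, with $r$ free of $\theta_a$. At any point of $Z_{s-1}$ where $\mu\ne0$, we can change $\theta_a$ to reach $Z_s$ without changing $r$. Thus $\mu r$ vanishes on $Z_{s-1}$, and induction gives $\mu^{b+1}f\in I_s$.

If $f\notin I_s$, its remainder $f'$ modulo the Gröbner basis has a leading monomial divisible by none of $\lambda_1,\dots,\lambda_s$. Since $\mu$ is coprime to all of these, the same is true of $\mu^{b+1}f'\in I_s$. This is a contradiction. ■

For $s\le D$ and $x\in\mathbb R^n$, define
$$\mathcal I_s(x)=\Big\{\sum_jf_j(p_j-x_j):\ \deg f_j\le s-d\Big\}.$$
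Let $Z$ be the real zero set of $p$.

*Lemma 5:* Let $s\le D$. The polynomials of degree at most $s$ vanishing on $Z$ are exactly those in $\mathcal I_s(0)$. Moreover, $\dim\mathcal I_s(x)$ is constant for $x$ near $0$.

*Proof:* For a set $U$ of variables, let $J(U)$ consist of those $j$ for which some monomial of $p_j$ has all its variables in $U$. Call $U$ *closed* if it contains all variables of every $p_j$ with $j\in J(U)$.

Any set of at most $D$ variables lies in a closed set $U$ with $|J(U)|<L$. To see this, repeatedly choose an unprocessed $j\in J(U)$ and add its variables to $U$. Each step adds at most $q-d$ variables. If there were $L$ steps, Lemma 3 would give $(q-d+\gamma)L\le D+(q-d)L$, contradicting $\gamma L>D$.

Join two monomials if both occur in a product $\mu p_j$, where $\mu$ is a monomial. All monomials in a connected component have the same degree. Let $\mathcal C$ be a component of degree at most $s$, and take a closed set $U$ as above containing the variables of one member. Closedness implies $\mathcal C\subset\mathbb R[U]$. Every product $\mu p_j$ that meets $\mathcal C$ is supported in $\mathcal C$ and has $j\in J(U)$.

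Suppose that $f$ vanishes on $Z$ and $\deg f\le s$. A real zero of $(p_j)_{j\in J(U)}$ in $\mathbb R^U$, extended by zeros, belongs to $Z$. This is because every monomial of every other $p_j$ contains a variable outside $U$. By Lemma 4, the restriction of $f$ to $\mathbb R^U$ is a linear combination of products $\mu p_j$. Keeping the terms supported in $\mathcal C$ shows that the part of $f$ supported in $\mathcal C$ lies in $\mathcal I_s(0)$. Summing over components proves the first claim.

For the second claim, consider the linear maps
$$\Psi_x:(h_{ij})\mapsto\Big(\sum_ih_{ij}(p_i-x_i)\Big)_j,\qquad\Phi_x:(f_j)\mapsto\sum_jf_j(p_j-x_j).$$
Here $(h_{ij})$ is antisymmetric with entries of degree at most $s-2d$, and $\deg f_j\le s-d$. Since $\Phi_x\Psi_x=0$, the sum of the two ranks is at most the dimension of the domain of $\Phi_x$.

At $x=0$ equality holds. Indeed, a relation splits over the components $\mathcal C$ into homogeneous relations, each of which is trivial by Lemma 4. By homogeneity, the $h_{ij}$ can be taken of degree at most $s-2d$.

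Neither rank can decrease under a small perturbation of $x$, and their sum cannot increase. Both ranks are therefore constant near $0$. ■

*Proof of Theorem 3, part 2:* Since $Z$ is a cone, a polynomial vanishing on $Z\cap\{\|\theta\|<1\}$ vanishes on $Z$. Choose finitely many points of this intersection such that any polynomial of degree at most $D$ vanishing at them vanishes on $Z$. Let $\Lambda_0$ be the average over these points. The quadratic forms
$$f\mapsto\Lambda_0(f^2)\quad(\deg f\le D/2),\qquad f\mapsto\Lambda_0\big((1-\|\theta\|^2)f^2\big)\quad(\deg f\le D/2-1)$$
are positive semidefinite. By Lemma 5, their kernels are $\mathcal I_{D/2}(0)$ and $\mathcal I_{D/2-1}(0)$. Fix complements $V_1,V_2$ of these kernels.

By Lemma 5, each $\mathcal I_s(x)$ is the image of a continuous family of maps of constant rank, so it varies continuously near $0$. Fix an inner product on polynomials, and let $\Pi_x$ be the orthogonal projection onto $\mathcal I_D(x)$. Let $\Lambda_x$ be $\Lambda_0\circ(\mathrm{Id}-\Pi_x)$, normalized so that $\Lambda_x(1)=1$. For small $x$ this is well defined, annihilates $\mathcal I_D(x)$, and tends to $\Lambda_0$ as $x\to0$.

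Consider the two quadratic forms with $\Lambda_x$ in place of $\Lambda_0$. The kernels of their bilinear forms contain $\mathcal I_{D/2}(x)$ and $\mathcal I_{D/2-1}(x)$, respectively. For small $x$, the spaces $V_1,V_2$ remain complements of these subspaces, and the forms remain positive definite on $V_1,V_2$. Both forms are therefore positive semidefinite, and $\Lambda_x$ satisfies (4).

Thus $\mathcal M_\ell$ contains an open ball about $p(0)=0$. If $m<n$, adding a small nonzero vector of $\ker A$ to any signal in this ball violates Definition 3. ■

### C. Proof of Theorem 4

Write $d=2h$. Translate so that $p(0)=0$, which gives $\|p\|\le\Delta$ on $\mathcal B$. By univariate interpolation along lines through the origin, the homogeneous parts $p^{(s)}$ of $p$ are bounded by $C_d\Delta$ on $\mathcal B$. For $u=(u_0,\theta,u_{k+1})\in\mathbb R^{k+2}$, put
$$P(u)=2^h\sum_su_0^{d-s}p^{(s)}(\theta).$$
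Then $P$ is homogeneous of degree $d$, and $p(\theta)=P(u)$ at the unit vector $u=2^{-1/2}(1,\theta,\sqrt{1-\|\theta\|^2})$. Let $F$ be the symmetric $d$-linear map with $F(u,\dots,u)=P(u)$. Polarization gives
$$\|F(u_1,\dots,u_d)\|\le C_d\Delta\quad\text{for all unit vectors }u_i. \tag{11}$$

View the $j$th coordinate $F_j$ as a symmetric operator on $(\mathbb R^{k+2})^{\otimes h}$. Let $\Pi$ be the orthogonal projection onto the symmetric tensors of order $h\ell$, a space of dimension $N'=\binom{k+1+h\ell}{h\ell}$. On this space define
$$B_j=\Pi(F_j\otimes I)\Pi,\qquad V=\sum_jB_j^2.$$
For a unit vector $u$ and $\psi=u^{\otimes h\ell}$, we have $\langle\psi,B_j\psi\rangle=P_j(u)$.

*Lemma 6:* For every such $\psi$, we have $\langle\psi,V\psi\rangle\le\nu:=C_d\Delta^2(k/\ell)^h$.

*Proof:* Let $\xi_{j,s}$ be the symmetric tensor obtained from $F_j$ by fixing $d-s$ arguments to be $u$ and restricting the other $s$ to $u^\perp$. Summing (11) over an orthonormal basis of $u^\perp$ gives
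$$\sum_j\|\xi_{j,s}\|^2\le C_d\Delta^2(k+1)^s.$$
Splitting each tensor factor along $u$ and $u^\perp$ yields
$$B_j\psi=\sum_{s=0}^h\binom hs\,\Pi\big(\xi_{j,s}\otimes u^{\otimes(h\ell-s)}\big).$$
The summands are orthogonal. The $s$th projection is an average of $\binom{h\ell}s\ge\ell^s$ mutually orthogonal tensors, each of norm $\|\xi_{j,s}\|$. Therefore
$$\sum_j\|B_j\psi\|^2\le C_d\Delta^2\sum_{s=0}^h\Big(\frac{k+1}\ell\Big)^s.$$
The claim follows because $\ell\le k$. ■

*Proof of Theorem 4:* Define
$$K=\{(\operatorname{tr}YB_j)_{j\le n}:\ Y\succeq0,\ \operatorname{tr}Y=1,\ \operatorname{tr}YV\le\nu\}.$$
Taking $Y=\psi\psi^T$ and using Lemma 6 shows that $\mathcal M\subseteq K$.

Put $Q=I+V/\nu$ and $\tilde B_j=Q^{-1/2}B_jQ^{-1/2}$. Since $Q\succeq I$,
$$\sum_j\tilde B_j^2\preceq Q^{-1/2}VQ^{-1/2}\preceq\nu I.$$
Every feasible $Y$ has $\operatorname{tr}(Q^{1/2}YQ^{1/2})\le2$. Hence $\langle g,x\rangle\le2\|\sum_jg_j\tilde B_j\|$ for all $x\in K$.

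For symmetric matrices of order $N'$, the matrix Gaussian series bound [24, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum_jg_j\tilde B_j\Big\|\le\Big(2\Big\|\sum_j\tilde B_j^2\Big\|\log 2N'\Big)^{1/2}.$$
Thus
$$w(K)^2\le8\nu\log2N'\le C_d\Delta^2\,\ell\,(k/\ell)^h\log(ek/\ell).$$

Apply Theorem 1 to the vectors in $K-K$ of norm at most $\epsilon\Delta$. With probability at least $1-\rho$, every $v\in K-K$ of norm exactly $\epsilon\Delta$ satisfies $\|Av\|\ge\|v\|/2$. Since $K-K$ is convex and contains $0$, the same holds for all its longer vectors. So either $\|\hat x-x^*\|<\epsilon\Delta$, or $\|\hat x-x^*\|\le2\|A(\hat x-x^*)\|\le4\sigma$. ■

### D. Proof of Theorem 5

*Part 1.* Under $\mathbb P$ we have $x=p(\theta)$ by construction. Let $G$ be the matrix whose rows are the tensors before replacement, and let $v=\theta^{\otimes d}$. Then
$$\sqrt n\,p(u)=Gu^{\otimes d}+\langle v,u^{\otimes d}\rangle(\alpha\xi-Gv).$$
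Since $k\le n$, a union bound over constant-accuracy nets of the unit spheres shows that $\sup_{u\in\mathcal B}\|Gu^{\otimes d}\|$ and $\|\xi\|$ are both at most $C_d\sqrt n$, with probability at least $1-e^{-n}$. This determines $\Delta_d$, independently of $\alpha\le1$.

*Part 2.* Under $\mathbb Q$, the vector $x$ is independent of $p$. Conditional on the measurements, it is an isotropic Gaussian of variance $\alpha^2/n$ on an affine space of dimension $n'\ge n/2$. Among balls of a given radius, the one centered at its mean has the greatest probability. An error of at most $\alpha/2$ therefore has probability at most $\Pr(\chi^2_{n'}\le n/4)\le e^{-n/32}$.

*Part 3.* Let $h_\beta$ be the orthonormal Hermite polynomials for $\mathbb Q$. By Cauchy–Schwarz, it suffices to prove
$$\sum_{1\le|\beta|\le2\ell}(\mathbb E_{\mathbb P}h_\beta)^2\le1/100. \tag{12}$$
Given $\theta$, the pairs $(G_j,\xi_j)$ are independent centered Gaussians with covariance $I+S_\theta$. The matrix $S_\theta$ is supported on the span of $(v,0)$ and $(0,1)$, where it equals
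$$R=\begin{pmatrix}\alpha^2-1&\alpha\\ \alpha&0\end{pmatrix}.$$

Odd Hermite moments vanish. For the even ones we use the standard power series identity (compare [2])
$$\sum_{j\ge0}z^j\sum_{|\beta|=2j}\mathbb E_\theta h_\beta\,\mathbb E_{\theta'}h_\beta=\det(I-zS_\theta S_{\theta'})^{-n/2}. \tag{13}$$
To verify it, note that $\mathbb E_\theta h_\beta$ is homogeneous of degree $|\beta|/2$ in $S_\theta$. For small $z>0$, both sides then equal the $L^2(\mathbb Q)$ inner product of the likelihood ratios for the covariances $I+\sqrt zS_\theta$ and $I+\sqrt zS_{\theta'}$.

Put $t=\langle\theta,\theta'\rangle^d$. The nonzero eigenvalues of $S_\theta S_{\theta'}$ are the squares of those of $R\operatorname{diag}(t,1)$. The two eigenvalues $\mu$ of the latter satisfy $\mu^2=(\alpha^2-1)t\mu+\alpha^2t$, which implies $|\mu|^2\le t^2+2\alpha^2|t|$. For $1\le j\le\ell$, the coefficient of $z^j$ in (13) is therefore at most
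$$\binom{n+j-1}j(t^2+2\alpha^2|t|)^j\le(2en/j)^j(t^2+2\alpha^2|t|)^j$$
in absolute value.

Now average over independent $\theta,\theta'$, using $\mathbb E|\langle\theta,\theta'\rangle|^s\le(s/k)^{s/2}$ for $s\ge2$. The terms of degree $2j$ in (12) sum to at most
$$\Big[C_d\,\frac nj\Big((j/k)^d+\alpha^2(j/k)^{d/2}\Big)\Big]^j.$$
Since $d\ge2$, the bracket is nondecreasing in $j$. At $j=\ell$ it is at most $1/101$, provided $n\le c_d\,m(\ell,\epsilon)$ with $c_d$ small enough. Summing the geometric series proves (12). ■

## References

[1] M. Alekhnovich and A. A. Razborov. Lower bounds for polynomial calculus: Non-binomial case. In *FOCS*, 2001.

[2] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. In *COLT*, 2021.

[3] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

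[4] R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Foundations of Computational Mathematics*, 9(1):51–77, 2009.

[5] A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics*, 2, 2002.

[6] P. Breiding, F. Gesmundo, M. Michałek, and N. Vannieuwenhoven. Algebraic compressed sensing. arXiv:2108.13208, 2021.

[7] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 2012.

[8] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bulletin de la Société Mathématique de France*, 117, 1989.

[9] D. Cifuentes and P. A. Parrilo. Sampling algebraic varieties for sum of squares programs. *SIAM Journal on Optimization*, 27, 2017.

[10] P. Eakin and A. Sathaye. Prestable ideals. *Journal of Algebra*, 41, 1976.

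[11] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[12] P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. In *COLT*, 2018.

[13] M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 4:237, 2020.

[14] E. Hazan and T. Ma. A non-generative framework and convex relaxations for unsupervised learning. In *NIPS*, 2016.

[15] C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 61, 2015.

[16] J.-T. Hsieh and P. K. Kothari. Algorithmic thresholds for refuting random polynomial systems. In *SODA*, 2022.

[17] J.-T. Hsieh, P. K. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. In *SODA*, 2023.

[18] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

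[19] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

[20] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

[21] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

[22] S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Transactions on Information Theory*, 64, 2018.

[23] P. Shah and V. Chandrasekaran. Iterative projections for signal identification on manifolds: Global recovery guarantees. In *Allerton Conference on Communication, Control, and Computing*, 2011.

[24] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

[25] A. S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. In *FOCS*, 2019.

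[26] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116, 2023.
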